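# Recurrence and Strong Convergence of Halpern's Iteration on an Infinite Network of Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We place a countable family of averaged nonexpansive mappings with a common fixed point on the states of an irreducible Markov chain, and run Halpern's iteration with local averaging. We determine exactly the chains for which the iterates converge strongly, for every such family in Hilbert space, to the common fixed point nearest to the anchor. If the anchoring weights may be chosen to suit the chain and the state, the condition is recurrence. If all states use the same weights, and every sequence satisfying Wittmann's conditions must work, it is positive recurrence. For the common weights $1/(n+1)$ there are two different answers. In finite-dimensional spaces, the discounted mean return time must vary slowly. In general Hilbert spaces, for uniformly averaged mappings, it must also be asymptotic to a variational quantity determined by the symmetric part of the chain. Whenever the relevant condition is violated, even weak convergence to a common fixed point can fail. We apply the results to infinite systems of equilibrium problems, variational inequalities and strict pseudocontractions.

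## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. A mapping $T:C\to C$ is *nonexpansive* if it is $1$-Lipschitz, and $F(T)$ is its fixed-point set. In 1967, Halpern [1] introduced the iteration
$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n. \tag{1.1}$$
Wittmann [2] proved that it converges strongly to $P_{F(T)}u$ when $F(T)\neq\emptyset$ and
$$\alpha_n\in(0,1),\qquad \alpha_n\to0,\qquad \sum\alpha_n=\infty,\qquad \sum|\alpha_{n+1}-\alpha_n|<\infty. \tag{1.2}$$
We call such a sequence *admissible*.

Systems of equilibrium problems and variational inequalities lead to common fixed points of a family $\{T_k\}$. An infinite family is usually handled by combining its members with weights. In 2001, Shimoji and Takahashi [3] used the $W$-mapping for this purpose; see [4] for recent results on its weights. In 2011, Kangtunyakarn [5] used the $S$-mapping $S=\lim_nU_{n,1}$, where
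$$U_{n,n+1}=I,\qquad U_{n,k}=\alpha_1^kT_kU_{n,k+1}+\alpha_2^kU_{n,k+1}+\alpha_3^kI. \tag{1.3}$$
For positive weights with sum one and $\alpha_1^k+\alpha_2^k\le b<1$, it is shown there that $F(S)=\bigcap F(T_k)$ when this set is nonempty, and a strong convergence theorem is deduced.

The weights in (1.3) are the transition probabilities of a Markov chain, and the condition $b<1$ makes this chain return to its starting point exponentially fast (Remark 2.6). This suggests asking which patterns of weights, among all possible ones, lead to a common fixed point.

Let $Q=(q_{ij})$ be an irreducible stochastic matrix on a countable set $V$. State $j$ holds a point $x_j^n\in C$ and a mapping $G_j=(1-\lambda_j)I+\lambda_jT_j$, where $0<\lambda_j<1$. We consider the scheme
$$x_i^{n+1}=\alpha_{n,i}u+(1-\alpha_{n,i})\sum_{j\in V}q_{ij}G_jx_j^n,\qquad i\in V,\ n\ge1. \tag{1.4}$$
For finite $V$ and without the anchor $u$, such distributed schemes were studied by Nedić, Ozdaglar and Parrilo [6], Fullmer and Morse [7], and Li and Feng [8]. There, connectivity is what is required of the network. For infinite $V$ it is no longer enough, and we know of no earlier convergence criterion.

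In this paper we find necessary and sufficient conditions on $Q$ for (1.4) to converge strongly to $P_{\mathfrak F}u$ whenever $\mathfrak F=\bigcap F(T_j)\ne\emptyset$ and the initial data are bounded. In the table, $\ell$ is the discounted mean return time and $\ell_*$ is its variational counterpart (Definition 2.7).

| Anchoring weights | Setting | Condition on $Q$ |
|---|---|---|
| some choice of $\alpha_{n,i}$ | all $H$ | recurrent |
| $\alpha_{n,i}=1/(n+1)$ | all finite-dimensional $H$ | recurrent, $\ell$ slowly varying |
| $\alpha_{n,i}=1/(n+1)$ | all $H$, $\sup\lambda_j<1$ | in addition, $\ell_*\sim\ell$ |
| every admissible $\alpha_{n,i}=\alpha_n$ | all $H$ | positive recurrent |

The four conditions are distinct. For simple random walk on $\mathbb Z^d$, suitable weights exist exactly when $d\le2$, and the classical weights $1/(n+1)$ are never suitable. There is also a network on which the classical weights work in every finite-dimensional space but not in $\ell^2$.

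Sufficiency in the last row is essentially Wittmann's theorem in a weighted product space. Slow variation of $\ell$ is the relative stability condition of renewal theory [9, Section 8.8]. The comparison of a chain with its symmetric part is familiar in potential theory; see [10]. Slow rotation at small cost, used in our last counterexample, also underlies Hundal's example [11].

## 2. Preliminaries

This section contains the standard facts and the estimates needed in Section 3. Fix $o\in V$. Let $(X_t)$ be the chain with matrix $Q$, and put
$$\sigma=\min\{t\ge0:X_t=o\},\qquad \tau=\min\{t\ge1:X_t=o\}.$$
For a bounded scalar or vector function $f$ on $V$, write $(Qf)_i=\sum_jq_{ij}f_j$. A mapping is *firmly nonexpansive* if it equals $(I+T)/2$ with $T$ nonexpansive.

**Lemma 2.1** (see [12]). *If $T:C\to C$ is nonexpansive, then $F(T)$ is closed and convex, and $x_n\rightharpoonup x$, $x_n-Tx_n\to0$ imply $x\in F(T)$. Metric projections are firmly nonexpansive. A composition of two firmly nonexpansive mappings of $H$ has the form $\frac13I+\frac23T$ with $T$ nonexpansive.*

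**Lemma 2.2** (see [13]). *Let $Q$ be recurrent, that is, $\mathbb P_o(\tau<\infty)=1$. Then $\sigma<\infty$ almost surely from every state, and $\sum_tQ^t(i,j)=\infty$ for all $i,j$. The numbers $\pi_i=\mathbb E_o\sum_{t<\tau}1_{\{X_t=i\}}$ are finite and positive, and*
$$\pi_o=1,\qquad \pi Q=\pi,\qquad \sum_i\pi_i=\mathbb E_o\tau.$$
*If $Q$ is not positive recurrent, that is, if $\mathbb E_o\tau=\infty$, then $Q^t(o,o)\to0$.*

**Definition 2.3.** A *system* consists of $H$, $C$, nonexpansive mappings $T_j:C\to C$ with $\mathfrak F=\bigcap_{j\in V}F(T_j)\ne\emptyset$, numbers $\lambda_j\in(0,1)$, an anchor $u\in C$, and bounded initial data $x^1\in C^V$. We write $y_j^n=G_jx_j^n$.

The scheme (1.4) is *uniform* if $\alpha_{n,i}=\alpha_n$ for all $i$. It is *rooted* if $\alpha_{n,o}=\alpha_n$ and $\alpha_{n,i}=0$ for $i\ne o$. It *converges* if $x_i^n\to P_{\mathfrak F}u$ strongly for every $i$. It *fails* if $\{x_o^n\}$ does not converge weakly to any point of $\mathfrak F$.

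For $z\in\mathfrak F$, choose $R>0$ with $\|u-z\|\le R$ and $\sup_i\|x_i^1-z\|\le R$. By induction, all $x_i^n$ and $y_i^n$ lie within distance $R$ of $z$. Put
$$s_i^n=\|x_i^n-z\|^2,\qquad \delta_i^n=\sum_jq_{ij}\Big(\|y_j^n-(Qy^n)_i\|^2+\frac{1-\lambda_j}{\lambda_j}\|x_j^n-y_j^n\|^2\Big).$$

**Lemma 2.4.** *For arbitrary $\alpha_{n,i}\in[0,1]$, we have $\delta^n\le Qs^n$ and*
$$s_i^{n+1}\le(1-\alpha_{n,i})\big((Qs^n)_i-\delta_i^n\big)+2\alpha_{n,i}\langle u-z,x_i^{n+1}-z\rangle. \tag{2.1}$$
*In particular,*
$$s_i^{n+1}\le(Qs^n)_i-\delta_i^n+2R^2\alpha_{n,i}. \tag{2.2}$$

*Proof.* The variance identity gives
$$\|y_j^n-z\|^2\le s_j^n-\frac{1-\lambda_j}{\lambda_j}\|x_j^n-y_j^n\|^2.$$
Applied again to the average $Qy^n$, it gives $\|(Qy^n)_i-z\|^2\le(Qs^n)_i-\delta_i^n$. Now use $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ in (1.4). $\square$

Let $W_n$ be the matrix with entries $(1-\alpha_{n,i})q_{ij}$. Put $W_{n,m}=W_{n-1}\cdots W_m$ and $W_{n,n}=I$.

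**Lemma 2.5.** *Let $Q$ be recurrent and let the scheme be uniform or rooted. Suppose that $\alpha_n\to0$, $\sum|\alpha_{n+1}-\alpha_n|<\infty$, and*
$$\lim_{n\to\infty}(W_{n,m}1)_i=0\qquad\text{for all } i,m. \tag{2.3}$$
*Then $x_i^n-x_o^n\to0$ and $x_i^n-y_i^n\to0$ for every $i$. All weak cluster points of $\{x_i^n\}$ lie in $\mathfrak F$, and, for $z=P_{\mathfrak F}u$,*
$$\psi_i^n:=\langle u-z,x_i^n-z\rangle_+\longrightarrow0. \tag{2.4}$$

*Proof.* Put $\Delta_i^n=\|x_i^{n+1}-x_i^n\|$. Subtracting consecutive instances of (1.4) gives $\Delta^{n+1}\le W_n\Delta^n+2R|\alpha_{n+1}-\alpha_n|$. Hence
$$\Delta_i^n\le2R(W_{n,m}1)_i+2R\sum_{k\ge m}|\alpha_{k+1}-\alpha_k|,$$
so $\Delta_i^n\to0$.

Every subsequence has a further subsequence along which $s^n$ and $\delta^n$ converge pointwise, say to $s$ and $\delta$. By (2.2) and dominated convergence, $\delta\le Qs-s$. Thus $\sum_tQ^t\delta\le R^2$, and recurrence forces $\delta=0$. Therefore $\delta_i^n\to0$.

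If $q_{ij}>0$, it follows that $x_j^n-y_j^n\to0$ and $y_j^n-(Qy^n)_i\to0$. Also $(Qy^n)_i-x_i^n\to0$, so $x_j^n-x_i^n\to0$. Irreducibility gives the first assertion, and Lemma 2.1 gives the second. Finally, (2.4) follows because $\langle u-z,p-z\rangle\le0$ for $p\in\mathfrak F$. $\square$

**Remark 2.6.** The same argument, with $\alpha_n=0$, shows that for recurrent $Q$ every bounded solution of $x_i=\sum_jq_{ij}G_jx_j$ is a constant belonging to $\mathfrak F$. Take $V=\{0,1,2,\dots\}$, $q_{01}=1$, $G_0=G_1=I$, and, for $k\ge1$,
$$q_{k,0}=\alpha_3^k,\qquad q_{k,k+1}=\alpha_1^k+\alpha_2^k,\qquad G_{k+1}=\frac{\alpha_1^kT_k+\alpha_2^kI}{\alpha_1^k+\alpha_2^k}.$$
These equations then say that $x_0=Sx_0$. This explains the identity $F(S)=\bigcap F(T_k)$ of [5, Lemma 2.10].

For a uniform scheme with admissible weights, put $\alpha_0=1$ and $w_{n,m}=\prod_{k=m}^{n-1}(1-\alpha_k)$, with $w_{n,m}=0$ for $m\le0$. Then $W_{n,m}=w_{n,m}Q^{n-m}$, so (2.3) holds. For a uniformly bounded sequence $f=(f^m)$ of functions on $V$, define
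$$M_n(f)=\sum_{m=1}^n\alpha_{m-1}w_{n,m}\,(Q^{n-m}f^m)_o.$$
This is an average in which the indices $m\le k$ have total weight $w_{n,k}$. For $\alpha_n=1/(n+1)$, every weight equals $1/n$. Iterating (2.1) gives, for any $z\in\mathfrak F$,
$$s_o^n\le2M_n\big(\langle u-z,x-z\rangle\big)+o(1). \tag{2.5}$$

We shall use the *scalar system*
$$H=C=\mathbb R,\qquad u=x_i^1=1,\qquad G_o=0,\qquad G_j=I\quad(j\ne o), \tag{2.6}$$
for which $\mathfrak F=\{0\}$. Denote its values $y_j^m$ under the uniform scheme by $\theta_j^m$. Thus $\theta_o^m=0$ and, for $j\ne o$,
$$\theta_j^1=1,\qquad \theta_j^{m+1}=\alpha_m+(1-\alpha_m)(Q\theta^m)_j. \tag{2.7}$$
By induction, $\theta_j^m=\mathbb E_j(1-w_{m,m-\sigma})$.

**Definition 2.7.** Let $Q$ be recurrent and $0<\varepsilon\le1$. Put $\mathcal E(v)=\frac12\sum_{i,j}\pi_iq_{ij}(v_i-v_j)^2$ and
$$\ell(\varepsilon)=\sum_{t\ge0}\frac{\mathbb P_o(\tau>t)}{(1+\varepsilon)^t},\qquad
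\ell_*(\varepsilon)=\min_{v\in\ell^2(\pi),\ v_o=1}\Big(\frac{\mathcal E(v)}\varepsilon+\sum_i\pi_iv_i^2\Big).$$
The minimized expression is the square of an equivalent Hilbert norm on $\ell^2(\pi)$. So the minimum is attained, and truncation shows that the minimizer takes values in $[0,1]$. We consider two conditions:

- **(SV)** $Q$ is recurrent and $\ell(2\varepsilon)/\ell(\varepsilon)\to1$ as $\varepsilon\to0$.
- **(SV\*)** (SV) holds and $\ell_*(\varepsilon)/\ell(\varepsilon)\to1$ as $\varepsilon\to0$.

Define a probability measure $\mu=\mu_\varepsilon$ and an energy $D=D_\varepsilon$ by
$$\mu(i)=\varepsilon\sum_{t\ge0}\frac{Q^t(o,i)}{(1+\varepsilon)^{t+1}},\qquad D(f)=\frac1\varepsilon\sum_{i,j}\mu(i)q_{ij}\|f_i-f_j\|^2.$$
We write $\mu(f)=\sum_i\mu(i)f_i$. For bounded $f$, telescoping gives
$$\mu\big((1+\varepsilon)f-Qf\big)=\varepsilon f_o. \tag{2.8}$$
Decomposing at the last visit to $o$ gives
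$$\mu(i)=\frac{\pi_ih_i}{\ell(\varepsilon)},\qquad\text{where}\quad \pi_ih_i=\mathbb E_o\sum_{t<\tau}(1+\varepsilon)^{-t}1_{\{X_t=i\}}. \tag{2.9}$$
Here $0\le h\le1$ and $h_o=1$. By recurrence, $\mu(i)/\varepsilon\to\infty$ for each $i$ as $\varepsilon\to0$. In particular, $\varepsilon\ell(\varepsilon)\to0$.

**Lemma 2.8.** *Let $Q$ be recurrent. Then $\ell_*\le\ell$, with equality if $Q$ is reversible. If $f:V\to[0,1]$, $f_o=0$ and $1\le K\le1/\varepsilon$, then*
$$\mu(f)\le1-\frac{\ell_*(K\varepsilon)}{\ell(\varepsilon)}+\frac{2+D(f)}K. \tag{2.10}$$

*Proof.* Write $\ell=\ell(\varepsilon)$. On $\ell^2(\pi)$ consider the form
$$\mathcal B(v,v')=\sum_i\pi_iv_i\big((1+\varepsilon)v'-Qv'\big)_i.$$
Then $\mathcal B(v,v)=\mathcal E(v)+\varepsilon\sum\pi_iv_i^2$. By (2.8) and (2.9), $h\in\ell^2(\pi)$ and $\mathcal B(h,v)=\varepsilon\ell v_o$ for bounded $v\in\ell^2(\pi)$. Taking $v=h$ gives $\ell_*\le\ell$ and $\mathcal E(h)\le\varepsilon\ell$. If $Q$ is reversible, then $\mathcal B$ is symmetric, and the Cauchy–Schwarz inequality gives $\ell_*\ge\ell$.

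Next let $v=h(1-f)$. Then $v_o=1$ and $\sum\pi_iv_i^2\le\ell(1-\mu(f))$. Since
$$v_i-v_j=h_i(f_j-f_i)+(h_i-h_j)(1-f_j),$$
we have $\mathcal E(v)\le\varepsilon\ell D(f)+2\mathcal E(h)\le\varepsilon\ell(D(f)+2)$. Using $v$ in the definition of $\ell_*(K\varepsilon)$ proves (2.10). $\square$

The next lemma is a form of the classical characterization of relative stability. We include its proof.

**Lemma 2.9.** *Let $Q$ be recurrent and $\alpha_n=1/(n+1)$. The following are equivalent:*

1. *(SV) holds;*
2. *$\Lambda(\varepsilon):=\sum_i\mu(i)\big(1-\mathbb E_i(1+\varepsilon)^{-\sigma}\big)\to0$ as $\varepsilon\to0$;*
3. *$M_n(\theta)\to0$.*

*Proof.* Let $\Gamma=((1+\varepsilon)I-Q)^{-1}$ on bounded functions. We have $\Gamma(o,o)=1/(\varepsilon\ell)$, $\Gamma(i,o)=\Gamma(o,o)\,\mathbb E_i(1+\varepsilon)^{-\sigma}$ and $d\Gamma/d\varepsilon=-\Gamma^2$. Hence $\Lambda=-\varepsilon\ell'/\ell$. Since $\ell$ is convex and nonincreasing,
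$$\Lambda(\varepsilon)\le2\,\frac{\ell(\varepsilon/2)-\ell(\varepsilon)}{\ell(\varepsilon)},\qquad \log\frac{\ell(\varepsilon)}{\ell(2\varepsilon)}=\int_\varepsilon^{2\varepsilon}\Lambda(r)\frac{dr}r.$$
This proves that (1) and (2) are equivalent.

Let $\rho_t\ge0$ be the waiting time from $t$ until the chain is at $o$. Since $\theta_j^m=\mathbb E_j\min(1,\sigma/m)$,
$$M_n(\theta)=\frac1n\sum_{m=1}^n\mathbb E_o\min\Big(1,\frac{\rho_{n-m}}m\Big),\qquad
\Lambda(\varepsilon)=\varepsilon\sum_{t\ge0}\frac{\mathbb E_o\big(1-(1+\varepsilon)^{-\rho_t}\big)}{(1+\varepsilon)^{t+1}}.$$
Both (3) and (2), the latter with $\varepsilon=1/n$, imply
$$\frac1n\sum_{t<n}\mathbb P_o(\rho_t>an)\to0\qquad\text{for every }a>0. \tag{2.11}$$
Conversely, assume (2.11). Splitting the first sum at $m=\sqrt a\,n$ gives $\limsup M_n(\theta)\le2\sqrt a$. Splitting the second at $t=\lceil K/\varepsilon\rceil$ gives $\limsup\Lambda(\varepsilon)\le2^{-K}+(K+1)a$. Let $a\to0$ and then $K\to\infty$. $\square$

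The last lemma produces our counterexamples for recurrent chains.

**Lemma 2.10.** *Let $Q$ be recurrent and $\{\alpha_n\}$ admissible. Let $u$ be a unit vector of a Hilbert space $H_0$. Let $L_j$ be linear firmly nonexpansive mappings of $H_0$, with $L_o=P_{u^\perp}$. Let $\xi^n$ be the uniform scheme for these mappings with $\xi_i^1=u$, and put $\eta_j^n=L_j\xi_j^n$. Suppose that*
$$c:=\limsup_nM_n\big(\langle u,\eta\rangle_+\big)>0.$$
*Then the uniform scheme fails for a system on $H_0\oplus\mathbb R$ with all $\lambda_j\le2/3$. If the linear system is (2.6), all its mappings $G_j$ are metric projections in the plane.*

*Proof.* Let $e_0$ be the new unit vector, and set $L_je_0=e_0$. The mapping
$$\Pi x=x-\tfrac12\langle x,u+e_0\rangle_+(u+e_0)$$
is the projection onto a half-space. For $B\subset V\setminus\{o\}$, put $G_j=\Pi L_j$ for $j\in B$ and $G_j=L_j$ otherwise, and start from $x_i^1=u$. By Lemma 2.1 this is a system with $\lambda_j\le2/3$ and $0\in\mathfrak F$.

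Write $y_j^n=L_jx_j^n-p_j^n(u+e_0)$ with $p_j^n\ge0$, and put $\beta_j^n=-\langle y_j^n,e_0\rangle$. Then
$$\beta^1=p^1,\qquad \beta^{n+1}=p^{n+1}+(1-\alpha_n)Q\beta^n,\qquad 0\le\beta^n\le1. \tag{2.12}$$
Also $\beta_o^n=-\langle x_o^n,e_0\rangle$. By induction, the $H_0$-component of $y_j^n$ is within distance $\beta_j^n$ of $\eta_j^n$. For $j\in B$ we have $\langle u,y_j^n\rangle\le\beta_j^n$, with equality if $p_j^n>0$. Hence
$$\langle u,\eta_j^n\rangle_+\le2\beta_j^n\qquad(j\in B). \tag{2.13}$$
Both $y_o^n$ and $\eta_o^n$ are orthogonal to $u$. So Lemma 2.5 gives $\langle u,y_j^n\rangle\to0$ and $\langle u,\eta_j^n\rangle\to0$ for each $j$.

If $B$ is finite, then
$$\sup_j\beta_j^{n+1}\le\max\Big\{(1-\alpha_n)\sup_j\beta_j^n,\ \max_{j\in B}\langle u,y_j^{n+1}\rangle\Big\}.$$
Since $\sum\alpha_n=\infty$, this gives $\beta_o^n\to0$.

If $B$ is cofinite, (2.13) gives $\limsup M_n(\beta)\ge c/2$. By (2.12), $\beta_o^n\ge w_{n,m}(Q^{n-m}\beta^m)_o$. The indices with $w_{n,m}<c/4$ have total weight at most $c/4$, so $M_n(\beta)\le c/4+4\beta_o^n/c$. Thus $\limsup\beta_o^n\ge c^2/16$.

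For fixed $n$, dominated convergence shows that $\beta_o^n$ depends continuously on $B\in\{0,1\}^{V\setminus\{o\}}$. The finite sets and the cofinite sets are both dense in this space. For every $N$, the sets
$$\{B:\beta_o^n<c^2/64\text{ for some }n\ge N\},\qquad \{B:\beta_o^n>c^2/32\text{ for some }n\ge N\}$$
are therefore open and dense. By Baire's theorem some $B$ belongs to all of them. For this $B$, $\langle x_o^n,e_0\rangle$ does not converge. $\square$

## 3. Main Results

**Theorem 3.1.**

1. *Let $Q$ be recurrent and put $m(n)=\mathbb E_o\min(\tau,n)$. Let $\{\alpha_n\}\subset(0,1)$ be nonincreasing, with $\alpha_n\to0$ and $n\alpha_n/m(n)\to\infty$; one such sequence is $\alpha_n=\frac12\sqrt{m(n)/n}$. Then the rooted scheme converges for every system.*
2. *If $Q$ is transient, then (1.4) fails for the system (2.6), whatever the weights $\alpha_{n,i}\in[0,1]$.*

*Proof.* (1) By recurrence, $m(n)/n$ decreases to zero, which justifies the example. We verify (2.3). Fix $i$ and $k$, and let $N$ count the visits to $o$ before time $n-k$. By monotonicity,
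$$(W_{n,k}1)_i\le\mathbb E_i(1-\alpha_n)^N.$$
Markov's inequality, applied to a sum of $r$ return times truncated at $n$, gives
$$\mathbb P_i(N\le r)\le\mathbb P_i(\sigma\ge n/2-k)+2r\,m(n)/n.$$
For fixed $a>0$ and $r=\lceil a/\alpha_n\rceil$, the right side tends to zero. Hence $\limsup_n(W_{n,k}1)_i\le e^{-a}$, and (2.3) follows.

Let $z=P_{\mathfrak F}u$. Only $o$ is anchored, so induction on (2.1) gives
$$s_i^n\le R^2(W_{n,k}1)_i+2\sup_{l>k}\psi_o^l.$$
Let $n\to\infty$, then $k\to\infty$, and use (2.4).

(2) Put $f_j=\mathbb P_j(\sigma=\infty)$. Then $f_o=0$ and $Qf\ge f$. All iterates lie in $[0,1]$, so $x^{n+1}\ge Qy^n$. By induction, $y^n\ge f$. Therefore
$$x_o^{n+1}\ge(Qf)_o=\mathbb P_o(\tau=\infty)>0.\qquad\square$$

**Theorem 3.2.** *Let $\{\alpha_n\}$ be admissible. The uniform scheme converges for every system with $\dim H<\infty$ if and only if $Q$ is recurrent and $M_n(\theta)\to0$. For $\alpha_n=1/(n+1)$, this condition is (SV). When the condition does not hold, the scheme fails for a system of metric projections in dimension at most two.*

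*Proof.* Necessity and the last assertion follow from Theorem 3.1(2) and from Lemma 2.10 applied to (2.6). The statement about $1/(n+1)$ is Lemma 2.9.

For sufficiency, let $z=P_{\mathfrak F}u$ and $d_i^n=\operatorname{dist}(x_i^n,\mathfrak F)$. By Lemma 2.5 and finite dimensionality, $d_o^n\to0$. Distance to $\mathfrak F$ is convex and is not increased by any $G_j$. Hence
$$d^{n+1}\le\alpha_nR+(1-\alpha_n)Qd^n.$$
Given $a>0$, choose $k$ such that $d_o^n\le a$ for $n\ge k$. Induction using (2.7) gives
$$d_i^n\le a+R\theta_i^n+Rw_{n,k}\qquad(i\in V,\ n\ge k).$$
It follows that $M_n(d)\to0$. Since $\psi\le Rd$, (2.5) gives $x_o^n\to z$. Lemma 2.5 extends this to every state. $\square$

**Theorem 3.3.** *The uniform scheme converges for every system and every admissible sequence if and only if $Q$ is positive recurrent. Otherwise it fails for some nonincreasing admissible sequence and a system of metric projections in dimension at most two.*

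*Proof.* Let $Q$ be positive recurrent. Then $Q^t(o,i)\le\pi_i$ and $\sum\pi_i<\infty$. By (2.4) and dominated convergence, $\sum_i\pi_i\psi_i^m\to0$. Thus $M_n(\psi)\to0$, and convergence follows from (2.5) and Lemma 2.5.

The transient case is covered by Theorem 3.1(2). So suppose that $Q$ is recurrent and $\mathbb E_o\tau=\infty$. By Lemma 2.2 there are increasing even integers $b_k$ with
$$b_k\sup_{t\ge b_{k+1}}Q^t(o,o)\le\tfrac12.$$
Put $N_0=1$, $N_k=N_{k-1}+b_k$, and $\alpha_n=1/(2b_k)$ for $N_{k-1}\le n<N_k$. This sequence is nonincreasing and admissible.

Let $n=N_{k+1}$ and $N_k-b_k/2<m\le N_k$. Then $w_{n,m}\ge1/4$, so these indices have total weight at least $1/16$ in $M_n$. Moreover,
$$\theta_j^m\ge(1-e^{-1/4})\,\mathbb P_j(\sigma\ge b_k/2).$$
Since $n-m\ge b_{k+1}$, we obtain $(Q^{n-m}\theta^m)_o\ge1/10$. Hence $M_n(\theta)\ge1/160$, and Theorem 3.2 applies. $\square$

**Theorem 3.4.** *Let $\alpha_n=1/(n+1)$. The uniform scheme converges for every system with $\sup_j\lambda_j<1$ if and only if (SV\*) holds. Otherwise it fails for a system in a separable Hilbert space with all $\lambda_j\le2/3$.*

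*Proof.* Steps 1–3 prove sufficiency, with $z=P_{\mathfrak F}u$. Steps 4–7 prove necessity.

**Step 1.** We show that, for $n,k\ge1$,
$$\sup_i\|x_i^{n+k}-x_i^n\|\le\frac{2R}n\Big(1+k\log\Big(1+\frac nk\Big)\Big). \tag{3.1}$$
Denote the left side by $A_n$. By (1.4), $A_{n+1}\le(1-\alpha_n)A_n+2R(\alpha_n-\alpha_{n+k})$. This means that
$$(n+1)A_{n+1}\le nA_n+\frac{2Rk}{n+k+1}.$$
Summing and using $A_1\le2R$ gives (3.1).

**Step 2.** With $\varepsilon=1/N$, we show that
$$\frac1N\sum_{m\le2N}\mu_{1/N}(\psi^m)\to0. \tag{3.2}$$
By (3.1), $\|x_i^m-(Qy^m)_i\|=O(m^{-1}\log(m+1))$ uniformly in $i$. Pass from $x_i^m$ to $x_j^m$ through $(Qy^m)_i$ and $y_j^m$. Since $\sup\lambda_j<1$, there is a constant $c_1$ with
$$\sum_jq_{ij}\|x_i^m-x_j^m\|^2\le c_1(\delta_i^m+1/m).$$
By (2.2) and (2.8),
$$\mu(\delta^m)\le\mu(s^m)-\mu(s^{m+1})+R^2/N+2R^2/m.$$
Consequently, for fixed $a\in(0,1)$, the quantity $N^{-1}\sum_{aN\le m\le2N}D(x^m)$ is bounded independently of $N$.

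Apply (2.10) to $f_i^m=\|x_i^m-x_o^m\|/(2R)$ and sum over this range of $m$. By (SV\*), $\ell_*(K\varepsilon)/\ell(\varepsilon)\to1$ for each $K$. Letting $N\to\infty$, then $K\to\infty$, and then $a\to0$, we obtain
$$\frac1N\sum_{m\le2N}\mu(f^m)\to0.$$
Since $\psi_i^m\le\psi_o^m+2R^2f_i^m$ and $\psi_o^m\to0$, this proves (3.2).

**Step 3.** We show that $x_o^n\to z$. By the definitions of $M_n$ and $\mu$,
$$\frac1N\sum_{n=N}^{2N}M_n(\psi)\le\frac1{N^2}\sum_{m\le2N}\sum_{t<2N}(Q^t\psi^m)_o\le\frac{e^2}N\sum_{m\le2N}\mu_{1/N}(\psi^m).$$
Thus (2.5) and (3.2) give $N^{-1}\sum_{n=N}^{2N}s_o^n\to0$. For each $a\in(0,1)$, it follows that $\min_{N\le n\le(1+a)N}s_o^n\to0$. By (3.1),
$$\limsup_N\|x_o^N-z\|\le2Ra\log(1+1/a).$$
Let $a\to0$. Together with Lemma 2.5, this proves sufficiency.

**Step 4.** If (SV) does not hold, Theorem 3.2 supplies the counterexample. So assume that (SV) holds and (SV\*) does not. By Lemma 2.8, there is $a\in(0,1/2)$ such that $\ell_*(\varepsilon)\le(1-2a)\ell(\varepsilon)$ along a sequence $\varepsilon\to0$. Limits in Steps 4–6 are taken along this sequence.

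Let $v$ be the minimizer in Definition 2.7, and put $f=1-v$. We show that
$$\mu(Qf)\ge a,\qquad D(f)\le2,\qquad f_j+(Qf)_j=O(\varepsilon\ell(\varepsilon))\ \text{ for each fixed }j. \tag{3.3}$$
By (2.9) and the Cauchy–Schwarz inequality, $\mu(v)\le\sqrt{\ell_*/\ell}\le1-a$. Since $f_o=0$, (2.8) gives $\mu(Qf)\ge\mu(f)\ge a$. Also $D(f)\le2\mathcal E(v)/(\varepsilon\ell)\le2$.

Put $c_{jk}=(\pi_jq_{jk}+\pi_kq_{kj})/2$. The Euler equation for $v$ is
$$\sum_kc_{jk}(v_j-v_k)+\varepsilon\pi_jv_j=\varepsilon\ell_*1_{\{j=o\}},$$
where the value at $o$ is found by multiplying by $v_j$ and summing. As $\sum_kc_{jk}=\pi_j$, it follows that
$$(Qf)_j\le2f_j+2\varepsilon\ell\,1_{\{j=o\}}.$$
Starting from $f_o=0$ and following a path from $o$ to $j$ gives the last part of (3.3).

**Step 5.** We estimate a stationary problem. Let $H_0$ have orthonormal basis $u,e_1,e_2,\dots$. For linear firmly nonexpansive mappings $L_j$ with $L_o=P_{u^\perp}$, the equations
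$$(1+\varepsilon)x=\varepsilon u+Qy,\qquad y_j=L_jx_j \tag{3.4}$$
have a unique bounded solution by the contraction principle, and $\|x_j\|\le1$. We show that, uniformly in the choice of the $L_j$,
$$D(y)\le6\|x_o\|+o(1),\qquad \langle u,x_j\rangle\to0,\quad\langle u,y_j\rangle\to0\ \text{ for each fixed }j. \tag{3.5}$$

Apply (2.1) with $z=0$, $\lambda_j=1/2$ and the constant weight $\varepsilon/(1+\varepsilon)$. Integrating by means of (2.8) gives
$$\varepsilon\|x_o\|^2+\mu(\delta)\le2\varepsilon\mu(\|x\|).$$
By (2.8) again, $\mu(\|x-y\|^2)\le\mu(Q\|x-y\|^2)+\varepsilon\|x_o\|^2$. Hence
$$\sum_{j,k}\mu(j)q_{jk}\|y_k-(Qy)_j\|^2+\mu(\|x-y\|^2)\le2\varepsilon\mu(\|x\|). \tag{3.6}$$
Since $\|(Qy)_j-x_j\|\le2\varepsilon$, we get $D(y)\le6\mu(\|x\|)+12\varepsilon$.

Iterating $(1+\varepsilon)\|x_j\|\le\varepsilon+(Q\|x\|)_j$ up to the time $\sigma$ gives
$$\|x_j\|\le\|x_o\|+1-\mathbb E_j(1+\varepsilon)^{-\sigma}.$$
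So $\mu(\|x\|)\le\|x_o\|+\Lambda(\varepsilon)$, and Lemma 2.9 proves the first part of (3.5). Since $\mu(j)/\varepsilon\to\infty$, the bound on $D(y)$ and (3.6) imply $y_j-y_o\to0$ and $x_j-y_j\to0$. The rest of (3.5) follows from $\langle u,y_o\rangle=0$.

**Step 6.** We show that there is $c>0$, depending only on $a$, with the following property. Suppose that mappings $L_j$ as in Step 5 are prescribed on a finite set $A\ni o$, and that they all fix a basis vector $e$. Then, for all small $\varepsilon$ in our sequence, the remaining $L_j$ can be chosen to be the identity on $\{u,e\}^\perp$ and to give $\|x_o\|\ge c$.

Put $\gamma=a/16$, $g=\gamma f$ and $\varphi=g-Qg$. Write $\hat x=\langle x,u\rangle+\mathrm i\langle x,e\rangle$. For $j\notin A$, let $L_j$ be the average of $I$ and the rotation through $2\varphi_j$ in the plane spanned by $u,e$. Thus $\hat y_j=\cos\varphi_j\,\exp(\mathrm i\varphi_j)\hat x_j$. For all $j$, define
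$$Y_j=\exp(-\mathrm ig_j)\hat y_j,\qquad Z_j=\exp(-\mathrm i(Qg)_j)\hat x_j,\qquad m_{jk}=g_k-(Qg)_j.$$
Then $Y_j=\cos\varphi_j\,Z_j$ for $j\notin A$. Equation (3.4) gives
$$(1+\varepsilon)Z=\varepsilon\exp(-\mathrm iQg)+QY+r,$$
where, because $\sum_kq_{jk}m_{jk}=0$,
$$r_j=\sum_kq_{jk}\big(\exp(\mathrm im_{jk})-1-\mathrm im_{jk}\big)Y_k+\mathrm i\sum_kq_{jk}m_{jk}(Y_k-Y_j).$$
Applying (2.8) to $Y$, we obtain
$$Y_o=\mu\big(\exp(-\mathrm iQg)\big)+\frac{\mu(r)}\varepsilon+\frac{1+\varepsilon}\varepsilon\,\mu(Y-Z). \tag{3.7}$$

We estimate the last two terms. Note that
$$\varphi_j^2+\sum_kq_{jk}m_{jk}^2=\sum_kq_{jk}(g_k-g_j)^2,\qquad D(g)\le2\gamma^2,\qquad \sqrt{D(Y)}\le\sqrt{D(y)}+\sqrt{D(g)}.$$
Therefore
$$\frac{\mu(|r|)}\varepsilon\le\frac{D(g)}2+\sqrt{D(g)D(Y)}\le3\gamma^2+\gamma\sqrt{2D(y)}.$$
For $j\notin A$ we have $|Y_j-Z_j|\le\varphi_j^2/2$. These states contribute at most $(1+\varepsilon)\gamma^2$ in modulus to the last term of (3.7).

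For $j\in A$, the linear contraction $L_j$ fixes $e$, and hence so does its adjoint. Thus $\langle y_j,e\rangle=\langle x_j,e\rangle$ and
$$\operatorname{Im}(Y_j-Z_j)=-\langle u,y_j\rangle\sin g_j+\langle u,x_j\rangle\sin(Qg)_j+\langle x_j,e\rangle\big(\cos g_j-\cos(Qg)_j\big).$$
By (3.3) and (3.5), this is $o(\varepsilon\ell)$. Since $\mu(j)/\varepsilon\le\pi_j/(\varepsilon\ell)$, the states in $A$ contribute $o(1)$ to the imaginary part of (3.7).

Finally, $\mu(\sin Qg)\ge\gamma a/2=8\gamma^2$. Taking imaginary parts in (3.7) therefore gives
$$4\gamma^2\le\|x_o\|+\gamma\sqrt{12\|x_o\|}+o(1).$$
This proves the claim.

**Step 7.** We construct one system that fails. Start with $A_1=\{o\}$. Suppose that the $L_j$ have been chosen on a finite set $A_k$ and fix $e_k,e_{k+1},\dots$. Apply Step 6 with $e=e_k$ and some $\varepsilon_k<1/k$.

Changing the mappings outside a finite set $A\ni o$ changes $x_o$ in (3.4) by at most $2\,\mathbb E_o(1+\varepsilon_k)^{-\sigma_A}$, where $\sigma_A$ is the exit time from $A$. Choose a finite $A_{k+1}\supset A_k$, containing the first $k$ states of $V$, for which this bound is below $c/2$. Keep the mappings on $A_{k+1}$ and continue. The result is a family $\{L_j\}_{j\in V}$ with $\|x_o(\varepsilon_k)\|\ge c/2$ for every $k$.

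Let $\xi^n,\eta^n$ be as in Lemma 2.10. Then $(n+1)\xi^{n+1}=u+nQ\eta^n$. By linearity, the solution of (3.4) is the Abel mean
$$x(\varepsilon)=\varepsilon^2\sum_{n\ge1}n(1+\varepsilon)^{-n-1}\xi^n.$$
Hence $\xi_o^n\not\to0$. On the other hand, (2.5) with $z=0$ and the inequality $\langle u,\xi^{m+1}\rangle\le\alpha_m+Q\langle u,\eta^m\rangle_+$ give
$$\|\xi_o^n\|^2\le2M_n\big(\langle u,\eta\rangle_+\big)+o(1).$$
So Lemma 2.10 applies, and the proof is complete. $\square$

## 4. Application

We first apply the criteria to three networks, which show that the four conditions are distinct.

**Example 4.1.** Simple random walk on $\mathbb Z^d$ is recurrent exactly for $d\le2$. For $d=1$ we have $\mathbb P_o(\tau>n)\asymp n^{-1/2}$, and for $d=2$ we have $\mathbb P_o(\tau>n)\asymp1/\log n$; see [14]. So (SV) never holds, and the uniform scheme with $\alpha_n=1/(n+1)$ can fail for every $d$. By Theorem 3.1, the rooted scheme converges on $\mathbb Z$ with $\alpha_n=(n+1)^{-1/3}$, and on $\mathbb Z^2$ with $\alpha_n=(\log(n+2))^{-1/2}$.

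**Example 4.2.** Let $V=\{o,1,2,\dots\}$, $q_{oj}=q_{jo}=2^{-j}$ and $q_{jj}=1-2^{-j}$. This chain is recurrent and reversible, with $\pi\equiv1$, and
$$\ell(\varepsilon)=1+\sum_{j\ge1}\frac{2^{-j}}{\varepsilon+2^{-j}}=\log_2(1/\varepsilon)+O(1).$$
By Lemma 2.8 it satisfies (SV\*), although it is not positive recurrent.

**Example 4.3.** For each $j\ge1$, attach to $o$ a directed cycle with $2^j$ further states. Enter it with probability $2^{-j}$ and traverse it deterministically. Then $\pi=2^{-j}$ on these states, and
$$\ell(\varepsilon)=1+\sum_{j\ge1}2^{-j}\sum_{t=1}^{2^j}(1+\varepsilon)^{-t}=\log_2(1/\varepsilon)+O(1).$$
Thus (SV) holds. Let $|i|$ be the distance from $o$ when directions are ignored, and let $r=\lceil\varepsilon^{-1/2}\rceil$. The ball $\{|i|\le r\}$ has $\pi$-mass $\log_2r+O(1)$. Testing with $v_i=(1-|i|/r)_+$ gives
$$\ell_*(\varepsilon)\le\tfrac32\log_2r+O(1)=\tfrac34\ell(\varepsilon)+O(1).$$
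So (SV\*) does not hold. On this network the uniform scheme with $\alpha_n=1/(n+1)$ converges for every finite-dimensional system, but it need not converge even weakly in $\ell^2$.

We finally return to the problems considered in [5]. For every $j\in V$, let the following be given.

- A bifunction $F_j:C\times C\to\mathbb R$ that vanishes on the diagonal, satisfies $F_j(x,y)+F_j(y,x)\le0$, is upper semicontinuous along segments in $x$, and is convex and lower semicontinuous in $y$. Put $EP(F_j)=\{x\in C:F_j(x,y)\ge0\ \forall y\in C\}$.
- A mapping $A_j:C\to H$ with $\langle x-y,A_jx-A_jy\rangle\ge a_j\|A_jx-A_jy\|^2$, where $a_j>0$. Put $VI(C,A_j)=\{x\in C:\langle A_jx,y-x\rangle\ge0\ \forall y\in C\}$.
- A $\kappa_j$-strict pseudocontraction $R_j:C\to C$, where $0\le\kappa_j<1$; that is, $\|R_jx-R_jy\|^2\le\|x-y\|^2+\kappa_j\|(I-R_j)x-(I-R_j)y\|^2$.

Let $J_jx$ be the unique $p\in C$ with $F_j(p,y)+\langle y-p,p-x\rangle\ge0$ for all $y\in C$; see [15].

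**Theorem 4.4.** *Suppose that $\Omega=\bigcap_{j\in V}\big(EP(F_j)\cap VI(C,A_j)\cap F(R_j)\big)\ne\emptyset$. In (1.4), take $u\in C$, bounded initial data in $C$, and*
$$G_j=\tfrac12I+\tfrac16\big(J_j+P_C(I-a_jA_j)+\kappa_jI+(1-\kappa_j)R_j\big).$$
*Then $x_i^n\to P_\Omega u$ strongly for every $i$ in each of the following cases:*

1. *$Q$ is recurrent and the scheme is rooted, with weights as in Theorem 3.1;*
2. *(SV) holds, $\dim H<\infty$ and $\alpha_{n,i}=1/(n+1)$;*
3. *$Q$ is positive recurrent and the scheme is uniform, with admissible weights;*
4. *(SV\*) holds and $\alpha_{n,i}=1/(n+1)$.*

*Proof.* The mappings $J_j$, $P_C(I-a_jA_j)$ and $\kappa_jI+(1-\kappa_j)R_j$ are nonexpansive, with fixed-point sets $EP(F_j)$, $VI(C,A_j)$ and $F(R_j)$; see [15] and [5, Lemmas 2.6 and 4.2, and (3.2)]. Let $T_j$ be their average. They have a common fixed point, so strict convexity of the norm shows that $F(T_j)$ is the intersection of these three sets. Apply Theorems 3.1–3.4 with $\lambda_j=1/2$. $\square$
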